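# Autoregressive Bandits with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Autoregressive Bandit (ARB), the reward follows an autoregressive process whose coefficients are selected by the learner's action. The known regret guarantee needs a bound $k$ on the order of the process, and it becomes vacuous once $k$ exceeds $T^{1/3}$, where $T$ is the horizon. We show that no restriction on the memory is needed. We allow infinitely many lags, with no decay condition, and adversarial disturbances, and we compete with the best action sequence in hindsight. We determine the minimax regret for every horizon, number of actions $n$, stability index $\Gamma$, and number $s$ of active lags, up to factors polynomial in $n$, $1/\Gamma$, $1/(1-\Gamma)$, and $\log T$. For long horizons, it equals $(1-\Gamma^3)^{-n/4}\,T^{3/4}$ for arbitrary coefficients, and $(1-\Gamma)^{-n/2}\sqrt{sT}$ for $s$ lags at unknown, arbitrarily distant positions. The exponential dependence on $n$ is unavoidable even under independent zero-mean noise. We also give a polynomial-time algorithm with regret of order $T^{3/4}$, and we characterize the price of not knowing $s$.

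## 1 INTRODUCTION

Bacchiocchi et al. (2024) introduced ARBs as a model of decisions whose effects persist through the rewards, as happens with sales or web traffic. For a process of order $k$ with non-negative coefficients summing to at most $\Gamma<1$, they give the algorithm AR-UCB and the regret bound $\widetilde{\mathcal O}\big((k+1)^{3/2}\sqrt{nT}/(1-\Gamma)^2\big)$. Their experiments show that underestimating $k$ leads to linear regret.

However, many time series have no short order. A yearly seasonal effect already calls for a very long lag, and trends violate the independence of the noise. When lags may be comparable to the horizon, the process does not mix within the horizon, and a single mistake may be felt until the last round. Against general adversaries with unbounded memory, sublinear policy regret is impossible (Arora et al., 2012). We ask whether the autoregressive structure alone makes learning possible, and at what rate.

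**Original Contribution** We answer both questions. Let $s\in\{1,2,\dots,\infty\}$ bound the number of non-zero lags of each action, and define
$$
N_j:=\binom{n+j-1}{j},\qquad
\Psi:=\max_{j\ge0}\ \min\Big\{\Gamma^jT,\ \sqrt{s\,\Gamma^jN_jT},\ \big(\Gamma^{3j}N_j\big)^{1/4}T^{3/4}\Big\}. \tag{1}
$$
Our main result is that the minimax regret is $\Psi$, up to factors polynomial in $n$, $1/\Gamma$, $1/(1-\Gamma)$, and $\log T$, under both stochastic and adversarial noise.

We first observe that the myopic policy is optimal for every realization of the noise (Section 2). We then design an algorithm, AutoRegressive Betting (AR-Bet, Section 3), and prove the upper bound (Section 4). The main tool is a memory-free inequality: the policy regret of any learner is at most $(1-\Gamma)^{-n}$ times its external regret. Finally, we prove the matching lower bound and the optimal trade-off for unknown $s$ (Section 5).

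## 2 PROBLEM FORMULATION

This section defines the model and the regret (Section 2.1), and then identifies the benchmark (Section 2.2). We write $[n]:=\{1,\dots,n\}$ and $(x)_+:=\max\{x,0\}$. The letter $C$ denotes absolute constants.

### 2.1 Setting

Fix $n,T\ge2$ and $\Gamma\in(0,1)$. At round $t\in[T]$, the learner selects $a_t\in[n]$ and observes only
$$
x_t=\mu_t(a_t)+\xi_t,\qquad \mu_t(a):=\gamma_0(a)+\sum_{i\ge1}\gamma_i(a)\,x_{t-i},
$$
where $x_t=0$ for $t\le0$. The coefficients $\gamma_i(a)$ are unknown.

**Assumptions** We keep the three conditions of Bacchiocchi et al. (2024) and drop the finite order.

**Assumption 1.** *For every action $a$:*

- *a. (Non-negative coefficients) $\gamma_i(a)\ge0$ for all $i\ge0$;*
- *b. (Stability) $\sum_{i\ge1}\gamma_i(a)\le\Gamma$;*
- *c. (Boundedness) $\gamma_0(a)\le1$.*

An instance *has $s$ lags* if, for each action, at most $s$ of the coefficients $(\gamma_i(a))_{i\ge1}$ are non-zero. Their positions are arbitrary, and $s=\infty$ is no restriction.

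In an *adversarial* instance, $\xi\in[-1,1]^T$ is any sequence fixed before the interaction. In a *stochastic* instance, the $\xi_t\in[-1,1]$ are independent and zero-mean, with unknown laws that may depend on $t$. Stochastic instances belong to the original ARB model, with order at most $T$.

We set $H:=1/(1-\Gamma)$ and $B:=2H$. Since $2+\Gamma B=B$, induction gives $|x_t|\le B$.

**Policies and Regret** A policy $\pi$ may be randomized and may depend on $n,T,\Gamma,s$. Let $x_t^{\mathbf b}$ be the rewards produced by an action sequence $\mathbf b\in[n]^T$ under the same noise. The *policy regret* is
$$
R(\pi,T):=\mathbb E\Big[\max_{\mathbf b\in[n]^T}\sum_{t=1}^Tx_t^{\mathbf b}-\sum_{t=1}^Tx_t\Big].
$$
We denote by $R^{\rm adv}$ and $R^{\rm sto}$ its minimax values over adversarial and stochastic instances with $s$ lags. Conditioning on the noise shows that $R^{\rm sto}\le R^{\rm adv}$.

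The instantaneous *external regret* is $\rho_t:=\max_a\mu_t(a)-\mu_t(a_t)\in[0,2B]$, and we write $\bar\rho_t:=\mathbb E[\rho_t]$.

### 2.2 Optimal Policy

Let $a_t^*$ and $x_t^*$ be the actions and rewards of the myopic policy, which maximizes $\mu_t(a)$ along its own trajectory, breaking ties by index.

**Theorem 1 (Optimal Policy).** *For every noise sequence, every $\mathbf b\in[n]^T$, and every $t$, we have $x_t^*\ge x_t^{\mathbf b}$.*

This is the pathwise form of Theorem 1 of Bacchiocchi et al. (2024). It gives $R(\pi,T)=\mathbb E\sum_t(x_t^*-x_t)$, a sum of non-negative terms. On stochastic instances, our regret therefore coincides with theirs.

## 3 AUTOREGRESSIVE BETTING

AR-Bet forecasts the value of each action and randomizes according to the forecast. A pool of experts, each holding an approximate model, bets against the forecast. The forecast is chosen so that the bets cancel.

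We normalize the problem by setting
$$
\mathbf z_{t-1}:=\Big(1,\tfrac{x_{t-1}}B,\dots,\tfrac{x_{t-T+1}}B\Big),\qquad
\boldsymbol\theta(a):=\Big(\tfrac{\gamma_0(a)}B,\gamma_1(a),\dots,\gamma_{T-1}(a)\Big).
$$
Then $\mathbf z_{t-1}\in[-1,1]^T$ and $\boldsymbol\theta(a)\in\Theta:=\{\boldsymbol\theta\in\mathbb R_+^T:\|\boldsymbol\theta\|_1\le1\}$. Both $f_t(a):=\langle\boldsymbol\theta(a),\mathbf z_{t-1}\rangle=\mu_t(a)/B$ and $y_t:=x_t/B=f_t(a_t)+\xi_t/B$ lie in $[-1,1]$.

**Sampling** Given a parameter $\epsilon>0$ and a forecast $v\in[-1,1]^n$, let
$$
p^v(a):=\frac{\epsilon}{\nu-v(a)},
$$
where $\nu>\max_av(a)$ is the unique number for which $p^v$ sums to one. This is inverse gap weighting in its log-barrier form (Abe and Long, 1999; Foster et al., 2020). The distribution $p^v$ is positive and continuous in $v$.

**Experts** An expert $\omega$ consists of a tolerance $\delta\in\{1/T,2/T,\dots,1\}$ and of vectors $\boldsymbol\theta^\omega(1),\dots,\boldsymbol\theta^\omega(n)\in\Theta$ whose entries are multiples of $T^{-2}$. It predicts $g_t^\omega(a):=\langle\boldsymbol\theta^\omega(a),\mathbf z_{t-1}\rangle$. The initial wealth is the probability distribution $W_0(\omega)\propto\prod_aT^{-4\|\boldsymbol\theta^\omega(a)\|_0}$.

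Let $\phi_\delta(x):=\operatorname{sign}(x)(|x|-2\delta)_+$. Against the forecast $v$, the expert stakes on action $a$ the amount
$$
\beta_t^\omega(a;v):=\frac1{16}\sum_bp^v(b)\,\phi_\delta\big(u(a)-u(b)\big),\qquad u:=g_t^\omega-v.
$$
The threshold makes an expert ignore disagreements that its own approximation error could explain. Since $\phi_\delta$ is odd,
$$
\textstyle\sum_ap^v(a)\beta_t^\omega(a;v)=0, \tag{2}
$$
so the disturbance does not affect the expected gain of a bet.

> **Algorithm 1: AR-Bet.** Input: $\epsilon\in(0,1]$. For $t\in[T]$:
>
> 1. Find $\widehat f_t\in[-1,1]^n$ such that $\sum_\omega W_{t-1}(\omega)\beta_t^\omega(a;\widehat f_t)=0$ for all $a$.
> 2. Play $a_t\sim p_t:=p^{\widehat f_t}$ and observe $y_t$.
> 3. For every $\omega$, set $W_t(\omega)=W_{t-1}(\omega)\big(1+\beta_t^\omega(a_t;\widehat f_t)(y_t-\widehat f_t(a_t))\big)$.

**Lemma 2.** *Step 1 always has a solution, and $W_t$ is a positive probability distribution for every $t$.*

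## 4 REGRET ANALYSIS

We first bound the external regret of AR-Bet (Section 4.1). We then convert external regret into policy regret (Section 4.2) and combine the two results (Section 4.3). Throughout the section, the instance is adversarial. Proofs are in Appendix A.

### 4.1 External Regret at Every Scale

**Lemma 3.** *On an instance with $s$ lags, AR-Bet satisfies, for every $\delta\in(0,1]$,*
$$
\sum_{t=1}^T\Big(\frac{\bar\rho_t}{B}-n\epsilon-4\delta\Big)_+\le Cn\ln^2(2nT)\,\frac{\min\{s,\delta^{-2}\}}{\epsilon}.
$$

The lemma splits the external regret into a part spread evenly over the rounds and an excess of small total size. The dynamics amplify these two parts very differently, so we need the split at all scales $\delta$ at once.

### 4.2 Regret Decomposition

**Lemma 4 (Memory-Free External-to-Policy Bound).** *For every policy and all thresholds $c_0,c_1,\ldots\ge0$,*
$$
R(\pi,T)\le\sum_{j\ge0}\Gamma^j\Big[c_jT+N_j\sum_{t=1}^T(\bar\rho_t-c_j)_+\Big].
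$$
*In particular, $R(\pi,T)\le(1-\Gamma)^{-n}\sum_t\bar\rho_t$.*

Bacchiocchi et al. (2024) obtain the factor $1+\Gamma k/(1-\Gamma)$ and show that it is tight on an example with $k$ actions. Lemma 4 shows that a growing number of actions is essential to that example.

In $j$ steps, a mistake can travel along $n^j$ sequences of actions, which suggests a blow-up when $n\Gamma>1$. However, convolutions commute, so only the $N_j$ multisets of actions count. Moreover, $\sum_j\Gamma^jN_j=(1-\Gamma)^{-n}$ is finite for every $\Gamma<1$.

### 4.3 Regret Bound

**Theorem 5.** *On every instance with $s$ lags, AR-Bet with $\epsilon=\Psi/T$ satisfies*
$$
R(\text{AR-Bet},T)\le C\,nH^2\ln^3(2nT)\,\Psi.
$$
*Moreover, fix $n$ and $\Gamma$, and let $R_1\in[\sqrt T,T]$. With $\epsilon=R_1/T$, the regret is $\widetilde{\mathcal O}\big(R_1+\min\{sT/R_1,\ TR_1^{-1/3}\}\big)$, simultaneously for all $s$.*

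A process of order $k\ge1$ has $k$ lags. For fixed $n$ and $\Gamma$, the bound $k^{3/2}\sqrt T$ thus improves to $\min\{\sqrt{kT},T^{3/4}\}$. A seasonal model with a few lags has regret $\widetilde{\mathcal O}(\sqrt T)$, whatever its period. When $k$ is small and $n$ is large, the AR-UCB bound can be the smaller of the two.

AR-Bet is not computationally efficient. A simpler forecaster, based on exponentiated gradient (Kivinen and Warmuth, 1997), retains the rate $T^{3/4}$.

Append a zero coordinate to $\mathbf z_{t-1}$, so that $\boldsymbol\theta(a)$ extends to a probability vector in $\mathbb R^{T+1}$. The algorithm AR-EG starts from uniform vectors $\widehat{\boldsymbol\theta}_1(a)$, forecasts $\widehat f_t(a)=\langle\widehat{\boldsymbol\theta}_t(a),\mathbf z_{t-1}\rangle$, and plays $a_t\sim p_t:=p^{\widehat f_t}$. It then updates, coordinate-wise,
$$
\widehat{\boldsymbol\theta}_{t+1}(a)\propto\widehat{\boldsymbol\theta}_t(a)\exp\big(\eta\,h_t(a)\,\mathbf z_{t-1}\big),\qquad
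h_t(a):=\big(\mathbb 1_{\{a_t=a\}}-p_t(a)\big)\big(y_t-\widehat f_t(a_t)\big).
$$
Each round takes $\mathcal O(nT)$ operations and a one-dimensional search for $\nu$.

**Theorem 6.** *With $\eta=\sqrt{n\ln(T+1)/(4T)}$ and $\epsilon=H^{(n-1)/2}\big(\ln(T+1)/(nT)\big)^{1/4}$, on every instance,*
$$
R(\text{AR-EG},T)\le6H^{(n+3)/2}(nT)^{3/4}\ln^{1/4}(T+1).
$$

**Remark 1 (Subgaussian Noise).** Suppose that $\gamma_0(a)\le m$ and that the noise is independent and $\sigma^2$-subgaussian. Condition on the noise and rescale the rewards by $m+\sigma\sqrt{6\ln(2T)}$. The rescaled noise leaves $[-1,1]$ with probability at most $T^{-2}$, and the regret never exceeds $2TH(m+\max_t|\xi_t|)$. By Cauchy–Schwarz, both theorems continue to hold, up to a constant multiple of the scale.

## 5 LOWER BOUND

In this section, we show that Theorem 5 is tight already on stochastic instances. Proofs are in Appendix B. Let
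$$
L:=\frac{10^4\ln(eT)}{\Gamma(1-\Gamma)}.
$$

### 5.1 Minimax Regret

**Theorem 7.** *For all $n,T\ge2$, $\Gamma\in(0,1)$, and $s\in\{1,2,\dots,\infty\}$,*
$$
L^{-9}\,\Psi\ \le\ R^{\rm sto}\ \le\ R^{\rm adv}\ \le\ C\,nH^2\ln^3(2nT)\,\Psi .
$$

The construction explains the form of (1). Consider a learner that spends $\epsilon$ per round on exploration. At an unknown time, $d$ long lags of a so far useless action become active and often make it the best action, by a margin $\Delta$. The learner loses about $d/\epsilon$ before it notices. The other actions then copy each loss to $N_j$ later rounds, with discount $\Gamma^j$.

For the copies to cost $\epsilon$ per round, we need $\Delta=\epsilon/\Gamma^j\le1$. Sparsity and stability allow $d\approx\min\{s,\Delta^{-2}\}$. Solving $\Gamma^jN_jd/\epsilon=\epsilon T$ gives (1).

**Corollary 8.** *The following hold for both $R^{\rm sto}$ and $R^{\rm adv}$. In (i) and (ii), we omit factors polynomial in $n$ and $L$.*

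- *(i) If $s=\infty$ and $T\ge(4H)^n$, the minimax regret is $(1-\Gamma^3)^{-n/4}\,T^{3/4}$.*
- *(ii) If $s<\infty$ and $T\ge s^2(8H)^n$, it is $(1-\Gamma)^{-n/2}\sqrt{sT}$.*
- *(iii) Fix $\Gamma$ and let $n$ depend on $T$. If $n=\mathcal O(\ln T)$, it is $\mathcal O(T^{1-c})$ for some $c>0$, even for $s=\infty$. If $n/\ln T\to\infty$, it is $T^{1-o(1)}$, even for $s=1$.*

### 5.2 On the Knowledge of the Number of Lags

AR-Bet uses $s$ only to tune $\epsilon$. The trade-off in the second part of Theorem 5 cannot be improved.

**Theorem 9.** *Let $n\ge3$ and $R_1\ge\sqrt T$. Suppose that a policy has regret at most $R_1$ on all stochastic instances with one lag, and at most $R_s$ on those with $s$ lags. Then*
$$
\max\{R_1,R_s\}\ge L^{-10}\min\{sT/R_1,\ TR_1^{-1/3}\}.
$$

For instance, fix $n\ge3$ and $\Gamma$, and require regret $\widetilde{\mathcal O}(\sqrt T)$ on instances with one lag. The best possible regret with $s$ lags is then $\widetilde\Theta(\min\{s\sqrt T,T^{5/6}\})$.

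## 6 RELATED WORKS

We compare our results with other models of memory, and we credit the techniques on which we build.

**Bandits with Memory** The closest work is Bacchiocchi et al. (2024). We use their model and their regret recursion, and we address their question about lower bounds in the regime of long memory. Charniauski and Zheng (2024) study nearly unstable ARBs empirically. We are not aware of an earlier ARB guarantee that is independent of the order.

In other models, the memory appears in the regret. This is the case for bounded-memory adversaries (Arora et al., 2012) and tallying bandits (Malik et al., 2022). For linear bandits with memory, Liu and Jia (2026) prove that a cost linear in the memory is necessary.

**Online Control and Prediction** Kumar et al. (2023) allow unbounded memory in online convex optimization, but their bounds grow with an effective memory. Xu (2026) removes geometric decay conditions on the comparators in online linear control. Aggarwal (2026) studies infinite-memory prediction, without control, under a known envelope on the coefficients. The use of commutativity in Lemma 4 is in the spirit of the common Lyapunov function of Narendra and Balakrishnan (1994).

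**Contextual Bandits** The exponent $3/4$ is familiar from dimension-free linear contextual bandits (Abe and Long, 1999; Foster and Rakhlin, 2020), and our one-round inequality (4) follows the analysis in the latter work. Centering, as in (2), is the standard way to remove action-independent disturbances (Greenewald et al., 2017; Krishnamurthy et al., 2018). Step 1 of AR-Bet is an instance of defensive forecasting (Vovk et al., 2005), and the experts come from Maurey's sampling argument (Pisier, 1981). Marinov and Zimmert (2021) prove model-selection trade-offs of the same type as Theorem 9.

**Pseudorandomness** In an ARB, consecutive regressors are shifts of a single sequence, so our lower bound cannot draw fresh contexts. Lemma 10 handles this. It is a Gaussian statement in the style of "bounded independence plus noise" (Haramaty et al., 2018), and it is closely related to Fourier growth bounds for decision trees (Tal, 2020).

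## 7 CONCLUSIONS

We showed that ARBs are learnable with no assumption on the length or decay of the memory, against adversarial disturbances and the best action sequence in hindsight. We characterized the minimax regret, in which an exponential dependence on the number of actions replaces the dependence on the order.

Three questions remain open. The first is to close the polynomial gap in Theorem 7. The second is whether a polynomial-time algorithm can attain $\Psi$. The third is the minimax regret under identically distributed noise, since our lower bound uses noise laws that vary with time.

## A OMITTED PROOFS: UPPER BOUNDS

**Proof of Theorem 1.** Suppose that $x_\tau^*\ge x_\tau^{\mathbf b}$ for all $\tau<t$. The myopic choice and Assumption 1.a give
$$
x_t^*\ge\gamma_0(b_t)+\sum_i\gamma_i(b_t)x^*_{t-i}+\xi_t\ge x_t^{\mathbf b}.\qquad\square
$$

**Proof of Lemma 2.** Assume inductively that $W_{t-1}$ is a positive probability distribution. Let $\bar\beta(a;v):=\sum_\omega W_{t-1}(\omega)\beta_t^\omega(a;v)$, which is continuous in $v$. By Brouwer's theorem, the map sending $v$ to the projection of $v+\bar\beta(\cdot\,;v)$ onto $[-1,1]^n$ has a fixed point $v$.

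Suppose that $\bar\beta(\cdot\,;v)\ne0$. By (2), there are actions with $\bar\beta(a;v)>0>\bar\beta(a';v)$. At a fixed point, this forces $v(a)=1$ and $v(a')=-1$. Every expert then has $u(a)\le0\le u(a')$. Since $\phi_\delta$ is non-decreasing, $\bar\beta(a;v)\le\bar\beta(a';v)$, a contradiction.

Step 1 makes the total wealth constant. Moreover, $|\beta_t^\omega|\le1/4$ and $|y_t-\widehat f_t(a_t)|\le2$, so every factor in Step 3 lies in $[1/2,3/2]$. $\square$

**Proof of Lemma 3.** *One round.* Fix an expert $\omega$ with tolerance $\delta'$. Call it *accurate* at round $t$ if $\max_a|g_t^\omega(a)-f_t(a)|\le\delta'$. This event is determined by the past. Let $\mathbb E_t$ be the expectation given the past, and write
$$
u:=g_t^\omega-\widehat f_t,\quad u^\star:=f_t-\widehat f_t,\quad \phi_{ab}:=\phi_{\delta'}(u(a)-u(b)),\quad V_t:=\sum_{a,b}p_t(a)p_t(b)\phi_{ab}^2\le16.
$$
At an accurate round, $u^\star(a)-u^\star(b)$ is within $2\delta'$ of $u(a)-u(b)$. Hence
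$$
\phi_{ab}\big(u^\star(a)-u^\star(b)\big)\ge\phi_{ab}^2,\qquad u^\star(a)-u^\star(b)\le\phi_{ab}+4\delta'. \tag{3}
$$

Let $1+G_t$ be the expert's factor in Step 3. At an accurate round, (2), antisymmetry, and (3) give
$$
\mathbb E_tG_t=\frac1{32}\sum_{a,b}p_t(a)p_t(b)\phi_{ab}\big(u^\star(a)-u^\star(b)\big)\ge\frac{V_t}{32}.
$$
Jensen's inequality gives $\mathbb E_tG_t^2\le V_t/64$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain $\mathbb E_t\ln(1+G_t)\ge V_t/64$. At any other round, $\ln(1+G_t)\ge-\ln2\ge V_t/64-1$.

Let $F$ be the expected number of inaccurate rounds. Since $W_T(\omega)\le1$,
$$
\mathbb E\sum_tV_t\le64\big(\ln(1/W_0(\omega))+F\big).
$$

Next, let $b$ maximize $f_t$. The sampling rule gives $\widehat f_t(b)-\sum_ap_t(a)\widehat f_t(a)=n\epsilon-\epsilon/p_t(b)$. At an accurate round, (3) therefore yields
$$
\frac{\mathbb E_t\rho_t}{B}\le n\epsilon+4\delta'+\sum_ap_t(a)\Big(\phi_{ba}-\frac{\epsilon}{p_t(b)}\Big)\le n\epsilon+4\delta'+\frac{V_t}{4\epsilon}, \tag{4}
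$$
where we used $x-\epsilon/p\le px^2/(4\epsilon)$. At any other round, $\rho_t/B\le2$.

*Choice of the expert.* Let $\delta'$ be the smallest tolerance that is at least $\max\{\delta,2/T\}$, so that $\delta'\le\delta+2/T$. By the above, the left side of the lemma is at most
$$
\frac{16}{\epsilon}\big(\ln(1/W_0(\omega))+F\big)+2F+8. \tag{5}
$$
For one action, the prior weights sum to at most $(1+T^{-2})^T\le e$. If each vector of $\omega$ has at most $d$ non-zero entries, then $\ln(1/W_0(\omega))\le\ln T+n(4d\ln T+1)$.

Rounding a vector of $\Theta$ down to the grid changes its predictions by at most $1/T\le\delta'/2$. Rounding the true vectors thus gives an expert with $d\le s+1$ and $F=0$.

Alternatively, let $d=\lceil8\ln(2nT)/\delta'^2\rceil$. For each $a$, draw $d$ independent vectors from $\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_T\}$ with mean $\boldsymbol\theta(a)$, average them, and round down. These draws are independent of the run of the algorithm. By Hoeffding's inequality, for each pair $(t,a)$ the prediction error exceeds $\delta'$ with probability at most $2e^{-d\delta'^2/8}\le1/(nT)$. Some realization of the draws therefore has $F\le1$.

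Inserting the better of the two experts into (5) proves the claim. $\square$

**Proof of Lemma 4.** Let $\mathbf G_a$ be the strictly lower triangular $T\times T$ matrix with $(\mathbf G_a)_{t,t-i}=\gamma_i(a)$. These matrices are non-negative, and their row and column sums are at most $\Gamma$. They commute, being polynomials in the shift matrix.

Let $\mathbf A$ be the matrix whose row $t$ is row $t$ of $\mathbf G_{a_t^*}$. It is deterministic, because the noise is fixed. As in Bacchiocchi et al. (2024), the differences $r_t:=x_t^*-x_t$ satisfy
$$
r_t=(\mathbf A\mathbf r)_t+\mu_t(a_t^*)-\mu_t(a_t)\le(\mathbf A\mathbf r)_t+\rho_t .
$$
Since $\mathbf A$ is non-negative and nilpotent, $R(\pi,T)\le\sum_j\mathbf 1^\top\mathbf A^j\bar{\boldsymbol\rho}$.

Let $\mathbf P_j:=\sum_{j_1+\dots+j_n=j}\mathbf G_1^{j_1}\cdots\mathbf G_n^{j_n}$, a sum of $N_j$ terms. We claim that $\mathbf A^j\le\mathbf P_j$ entrywise. This holds for $j=0$. By commutativity, $\mathbf G_a\mathbf P_j$ is the sum of those terms of $\mathbf P_{j+1}$ that have $j_a\ge1$. Hence $\mathbf G_a\mathbf P_j\le\mathbf P_{j+1}$ for every $a$. Applying this row by row gives $\mathbf A\mathbf P_j\le\mathbf P_{j+1}$, and the claim follows by induction.

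The entries of $\mathbf 1^\top\mathbf A^j$ are therefore at most $\Gamma^jN_j$. They sum to at most $\Gamma^jT$, because the row sums of $\mathbf A$ are at most $\Gamma$. It remains to use $\bar\rho_t\le c_j+(\bar\rho_t-c_j)_+$. The last statement is the case $c_j=0$. $\square$

**Proof of Theorem 5.** By (1), $\epsilon=\Psi/T\in[T^{-1/2},1]$. For the indices with $\Gamma^j\le\epsilon$, take $c_j=2B$ in Lemma 4. Together, they contribute at most $2BH\epsilon T$.

There are at most $1+H\ln T$ other indices. For each of them, take $\delta_j=\epsilon\Gamma^{-j}$ and $c_j=B(n\epsilon+4\delta_j)$. Since $\Gamma^jT>\Psi$, the second or the third term in (1) is at most $\epsilon T$. Equivalently,
$$
\Gamma^jN_j\min\{s,\delta_j^{-2}\}\le\epsilon^2T.
$$
By Lemma 3, the index contributes at most $CBn\ln^2(2nT)\,\epsilon T$. Summing proves the first claim.

For the second claim, take $c_j=B(n\epsilon+4\delta)$ for all $j$. For fixed $n$ and $\Gamma$, this gives regret $\widetilde{\mathcal O}\big(\epsilon T+\delta T+\min\{s,\delta^{-2}\}/\epsilon\big)$. Choose $\delta=\epsilon$ or $\delta=R_1^{-1/3}$. $\square$

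**Proof of Theorem 6.** Let $u_t^\star:=f_t-\widehat f_t$. The standard bound for exponential weights, with gains in $[-|h_t(a)|,|h_t(a)|]$, gives for each $a$
$$
\sum_th_t(a)u_t^\star(a)\le\frac{\ln(T+1)}\eta+\frac\eta2\sum_th_t(a)^2.
$$
We have $\sum_ah_t(a)^2\le8$. Moreover,
$$
\sum_ah_t(a)u^\star_t(a)=\Big(u_t^\star(a_t)-\sum_ap_t(a)u_t^\star(a)\Big)\Big(u_t^\star(a_t)+\frac{\xi_t}{B}\Big).
$$
The conditional mean of this quantity is $V_t/2$, where now $V_t:=\sum_{a,b}p_t(a)p_t(b)(u_t^\star(a)-u_t^\star(b))^2$. Summing over $a$ gives $\mathbb E\sum_tV_t\le8\sqrt{nT\ln(T+1)}$.

Inequality (4) holds for every $\epsilon>0$ with $\delta'=0$ and $u=u_t^\star$. Lemma 4 with $c_j=Bn\epsilon$ then gives
$$
R(\text{AR-EG},T)\le B\Big(Hn\epsilon T+\frac{2H^n}{\epsilon}\sqrt{nT\ln(T+1)}\Big).
$$
Substituting $\epsilon$ concludes the proof. $\square$

## B OMITTED PROOFS: LOWER BOUNDS

### B.1 An Indistinguishability Lemma

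We use the following inequality (Rio, 2009). If $p\ge2$, $X,Y\in L^p$, and $\mathbb E[Y\mid X]=0$, then
$$
\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2. \tag{6}
$$

**Lemma 10.** *Let $S\ge4$ and $K=\lceil\log_2S\rceil$. Let $\chi\in\{-1,0,1\}^S$ be random, with $|\mathbb E\prod_{u\in U}\chi_u|\le\lambda$ whenever $1\le|U|\le K$. A procedure adaptively queries at most $Q$ distinct coordinates. In one experiment, the answers are independent standard Gaussians. In the other, $\alpha\chi_u$ is added to the answer at coordinate $u$, where $\alpha>0$. If $\alpha K^2\sqrt Q\le1/16$, the two transcripts are within total variation distance $\alpha^2\sqrt Q+\lambda+1/S$.*

**Proof.** We may assume that the procedure is deterministic and makes exactly $Q\in[S]$ queries $u_1,\dots,u_Q$.

Let $\mathcal M$ be the equal mixture of $\mathcal N(\alpha,1)$ and $\mathcal N(-\alpha,1)$. Its density with respect to $\mathcal N(0,1)$ has second moment $\cosh(\alpha^2)$, so $\mathrm{KL}(\mathcal M\,\|\,\mathcal N(0,1))\le\alpha^4/2$. In both experiments, replace every answer of law $\mathcal N(0,1)$ by one of law $\mathcal M$. By the chain rule and Pinsker's inequality, this costs at most $\alpha^2\sqrt Q$ in total.

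We now work under the modified first experiment, in which the answers $y_q$ are i.i.d. with law $\mathcal M$. The variables $\tau_q:=\tanh(\alpha y_q)$ are i.i.d. and symmetric. With $p:=K^2$, we have $\|\tau_1\|_p\le2\alpha\sqrt p$. Hence $\kappa:=\sqrt{pQ}\,\|\tau_1\|_p\le1/8$.

Define
$$
Y_q(U):=\mathbb E_\chi\Big[\prod_{u\in U}\chi_u\prod_{i\le q}(1+\chi_{u_i}\tau_i)\Big].
$$
Then $Y_Q(\emptyset)$ is the likelihood ratio between the modified experiments. If $u_q\notin U$, then
$$
Y_q(U)=Y_{q-1}(U)+\tau_qY_{q-1}(U\cup\{u_q\}).
$$
Let $X_l$ be the maximum of $|Y_q(U)|$ over $0\le q\le Q$ and over sets $U$ of size $l$ disjoint from $\{u_1,\dots,u_q\}$.

Fix $U$ of size $l\in[K]$, and stop $Y_q(U)$ just before the first query in $U$. The stopped process is a martingale that starts in $[-\lambda,\lambda]$. Each increment is $\tau_q$ times a predictable factor bounded by $X_{l+1}$, and $\tau_q$ is independent of that factor. By (6) and Doob's inequality, the maximal deviation from the starting value has $L^p$ norm at most $2\kappa\|X_{l+1}\|_p$.

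There are at most $S^K\le2^p$ such sets, so taking their maximum costs a factor of $2$ in $L^p$. Therefore
$$
\|X_l\|_p\le\lambda+4\kappa\|X_{l+1}\|_p\le\lambda+\tfrac12\|X_{l+1}\|_p,\qquad l\in[K].
$$

Applying (6) for each fixed $\chi$ gives $\|Y_Q(\emptyset)\|_p\le e^{\kappa^2/2}$. Since $X_{K+1}\le\max_qY_q(\emptyset)$, Doob's inequality gives $\|X_{K+1}\|_p\le3$. Unrolling the recursion, $\|X_1\|_p\le2\lambda+3/S$. A last application of (6) yields $\|Y_Q(\emptyset)-1\|_1\le\kappa\|X_1\|_p\le\lambda+1/S$. $\square$

### B.2 The Hard Instances

**Lemma 11.** *Let $j\ge0$ and $M\ge1$ be integers, and let $S\ge L^4/2$ be an even integer. Let $\eta\in(0,1)$ and $\Delta,Q,R_1>0$, and set $n':=\min\{n-1,M+1\}$. Assume that:*

- *(a) $M\le\binom{n+j-2}{j}$ and $(j+2)(2j+6)MS\le T$;*
- *(b) $\Delta\le\min\{L^{-5},\Gamma\eta\}$ and $Q\le S/L$;*
- *(c) $L^6Q\Delta^2\le\min\{s,L^{-10}\Delta^{-2}\}$;*
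- *(d) $R_1/(M\Delta)+S\eta^{n'}\le5Q/L$.*

*If a policy has regret at most $R_1$ on all stochastic instances with one lag, then it has regret at least $\Gamma^{j+1}MS\Delta/1200$ on some stochastic instance with $s$ lags.*

**Proof.** Set
$$
D:=MS,\quad\Lambda:=(2j+6)D,\quad\sigma:=1/L,\quad d:=\lceil L^6Q\Delta^2\rceil,\quad\alpha:=\frac{4\Delta}{\sigma\sqrt d}.
$$
By (b) and (c), $d\le s$ and $d\le2L^{-10}\Delta^{-2}$. If $d\ge2$, then also $d\le2L^6Q\Delta^2$, so $d^2\le4QL^{-4}$. In all cases,
$$
d\alpha\le6L^{-4}\le\Gamma^2\sigma/2,\qquad\alpha\sqrt Q\le4L^{-2},\qquad d^2\le2SL^{-4}. \tag{7}
$$

*Step 1: lags with many distinct sums.* Put $o_1=2M$, and draw $o_2,\dots,o_{n-1}$ independently and uniformly from $[M]$. There are $P=\binom{n+j-2}{j}\ge M$ multisets of size $j$ from $[n-1]$. Two distinct multisets differ in the multiplicity of some $a\ge2$, so their sums of offsets $o_a$ agree with probability at most $1/M$.

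Some realization therefore has at most $P+P^2/M\le2P^2/M$ ordered pairs with equal sums. By Cauchy–Schwarz, it has at least $M/2$ distinct sums. Replacing repeated offsets by unused elements of $[M]$ only enlarges the set of sums. We may thus assume that $o_1,\dots,o_{n-1}$ take $n'$ distinct values.

Define $\ell_a:=\Lambda-So_a$. These lags are multiples of $S$ and lie in $[\Lambda-2D,\Lambda]$. Moreover, $\ell_a-\ell_1\ge D$ for $a\ge2$.

*Step 2: the instances.* All intercepts are zero. Each action $a<n$ has the single coefficient $\gamma_{\ell_a}(a)=\Gamma$. In the *null* instance, action $n$ has no non-zero coefficient. The noise is independent across rounds, and it is zero except in the following rounds.

- For $t\in[S]$, $\xi_t=\sigma\zeta_t$, where the $\zeta_t$ are uniform signs. We put $\zeta_t=0$ for $t\le0$.
- For $t\in(D,4D]$, $\xi_t=\Delta/\Gamma$ with probability $1-\eta$, and $\xi_t=-(1-\eta)\Delta/(\eta\Gamma)$ otherwise.
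- For $t\in(\Lambda+D,\Lambda+2D]$, $\xi_t$ is $\mathcal N(0,\sigma^2)$ clipped to $[-1/2,1/2]$. We call these the *test rounds*.

Split the test rounds into blocks $\mathcal D_h=(t_h,t_h+S]$ for $h\in[M]$.

An *alternative* instance is indexed by $h\in[M]$ and $I_1,\dots,I_d\in[S/2]$. It differs from the null instance in two ways. First, for each $l\in[d]$, we add $\alpha$ to the coefficient of action $n$ at lag $t_h+I_l$. Second, on the *shock rounds* $\mathcal D_h+\ell_1$, which come after all test rounds, the noise is a uniform sign. By (b) and (7), these are valid stochastic instances with $s$ lags.

All lags are at least $4D$, so $x_t=\xi_t$ for $t\le4D$ under every policy. Consequently, the values $\mu_t(a)$ at test rounds are as follows.

- For $a<n$, $\mu_t(a)=\Gamma\xi_{t-\ell_a}$ with $t-\ell_a\in(D,4D]$. This value is either $\Delta$ or negative. With probability $1-\eta^{n'}$, it is $\Delta$ for some $a<n$.
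- In the null instance, $\mu_t(n)=0$. In an alternative, $\mu_t(n)=0$ for all $t\le t_h$, and
$$
\mu_{t_h+u}(n)=\sigma\alpha\sum_{l=1}^d\zeta_{u-I_l},\qquad u\in[S]. \tag{8}
$$

*Step 3: some block is rarely explored.* Let $Z_h$ count the plays of action $n$ in $\mathcal D_h$. In the null instance, such a play has $x_t^*-x_t=\Delta$, unless all other actions have negative values. By Theorem 1, $\sum_h\mathbb E_0Z_h\le R_1/\Delta+D\eta^{n'}$. By (d) and Markov's inequality, some $h$ satisfies $\mathbb P_0(Z_h>Q)\le5/L$.

Fix this $h$. Let $\mathbb P_1$ be the law of the interaction in the alternative, with $I_1,\dots,I_d$ independent and uniform. We show that the policy also explores rarely under $\mathbb P_1$.

Let $K=\lceil\log_2S\rceil\le L/10^4$ and $\lambda=L/\sqrt S$. Fix $U\subseteq[S]$ with $1\le|U|\le K$, and consider the products $\prod_{u\in U}\zeta_{u-i}$ for $i\in[S/2]$. Each non-zero product contains the sign $\zeta_{\min U-i}$, which appears in no product with a smaller index. The non-zero products are therefore independent uniform signs. By Hoeffding's inequality, the average over $i$ exceeds $\lambda$ in absolute value with probability at most $2e^{-L^2/4}$.

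There are at most $2^{K^2}$ such sets $U$. Hence, for all $\zeta$ outside an event of probability $1/L$, the vector $(\zeta_{u-I_l})_{u\in[S]}$, viewed as a function of $I_l$, satisfies the hypothesis of Lemma 10.

Condition on such a $\zeta$. Remove the clipping in $\mathcal D_h$, extending the policy arbitrarily to unbounded rewards. Across the two instances, this changes probabilities by at most $4Te^{-L^2/8}\le1/L$. Until the end of $\mathcal D_h$, the two instances differ only through the mean (8) of the rewards of action $n$. Whether $Z_h>Q$ is decided after observing at most $Q$ of these rewards.

Switch on the $d$ terms of (8) one at a time. Each switch is an instance of Lemma 10, since the procedure can simulate all other rewards and the terms already switched on. The condition $\alpha K^2\sqrt Q\le1/16$ follows from (7). Also by (7), the total cost is at most $d(\alpha^2\sqrt Q+\lambda+1/S)\le2/L$. We conclude that $\mathbb P_1(Z_h>Q)\le9/L$, and hence
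$$
\mathbb E_1Z_h\le Q+9S/L\le S/600 .
$$

*Step 4: many opportunities are missed.* Call $v\in\mathcal D_h$ an *opportunity* if $\mu_v(n)\ge2\Delta$, $\xi_v\ge\sigma$, and $\xi_{v+\ell_1}=1$. These three events are independent. The last two have probabilities at least $0.15$ and $1/2$.

For $v=t_h+u$ with $u>S/2$, the first event is $\sum_l\zeta_{u-I_l}\ge\sqrt d/2$. Given the $I_l$, this is a Rademacher sum with variance at least $d$, and its fourth moment is at most three times its squared variance. By symmetry and the Paley–Zygmund inequality, the event has probability at least $3/32$.

The expected number of opportunities is thus at least $S/300$. Call an opportunity *missed* if $a_v\ne n$. By Step 3, at least $S/600$ opportunities are missed in expectation.

*Step 5: an upper envelope for the learner.* For $v\in\mathcal D_h$, let $\bar x_v:=1+\Gamma\max\{x_v,\sigma\}$. Induction on $t$, using (b) and (7), gives $x_t\le\sigma$ for $t\le\Lambda+D$, and $x_t\le1$ before the shock rounds. In particular, $\bar x_v\in[1,2]$.

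Consider the shock round $v+\ell_1$, and assume inductively that all earlier rewards are at most $2$. Action $1$ has value $\Gamma x_v$. Each action $1<a<n$ reads a round no later than $v-D\le\Lambda+D$, so it has value at most $\Gamma\sigma$. Action $n$ has value at most $2d\alpha\le\Gamma\sigma$. Therefore $x_{v+\ell_1}\le\bar x_v$.

Let $t^\dagger:=t_h+S+\ell_1$ be the last shock round. Define $g(t):=\max\{0,\lceil(t-t^\dagger)/\Lambda\rceil\}$, and let $v(t)\in\mathcal D_h$ be congruent to $t$ modulo $S$. We claim that
$$
x_t\le\Gamma^{g(t)}\,\bar x_{v(t)}\qquad\text{for all }t\le T. \tag{9}
$$
We have shown this for $t\le t^\dagger$. After $t^\dagger$ there is no noise, and we argue by induction. An action $a<n$ multiplies by $\Gamma$ the reward of a round $t'$ with $v(t')=v(t)$ and $g(t')\ge g(t)-1$, which preserves (9). The lags of action $n$ are at most $2\Lambda$, so its value is at most $2d\alpha\,\Gamma^{g(t)-2}\le\Gamma^{g(t)}$. This proves (9).

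*Step 6: each miss is copied.* At a missed opportunity $v$, we have $\max\{x_v,\sigma\}\le\Delta+\xi_v$ and $x_v^*\ge2\Delta+\xi_v$. Hence
$$
x^*_{v+\ell_1}\ge1+\Gamma x_v^*\ge\bar x_v+\Gamma\Delta.
$$
Consider any round $t=v+\ell_1+\ell_{b_1}+\dots+\ell_{b_j}$ with $b_1,\dots,b_j\in[n-1]$. It satisfies
$$
j\Lambda-(2j+1)D<t-t^\dagger\le j\Lambda.
$$
Thus $g(t)=j$, $v(t)=v$, and $t\le(j+2)\Lambda\le T$.

Following these $j$ lags gives $x_t^*\ge\Gamma^j(\bar x_v+\Gamma\Delta)$. By (9), $x_t^*-x_t\ge\Gamma^{j+1}\Delta$. By Step 1, there are at least $M/2$ such rounds for each $v$. Different $v$ give different residues modulo $S$, and so different rounds.

All remaining rounds contribute non-negative regret, by Theorem 1. The regret averaged over $I_1,\dots,I_d$ is therefore at least $\frac S{600}\cdot\frac M2\cdot\Gamma^{j+1}\Delta$. $\square$

### B.3 Proofs of the Results of Section 5

**Proof of Theorem 7.** The upper bound is Theorem 5.

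Consider two noiseless instances without lags, in which action $1$ or action $2$, respectively, has intercept one and all others have intercept zero. The first round shows that $R^{\rm sto}\ge1/2$. We may therefore assume that $T\ge\Psi\ge L^9/2$.

Let $\epsilon=\Psi/T$, and let $j$ be the smallest maximizer in (1). Then
$$
T^{-1/2}\le\epsilon\le\Gamma^j,\qquad\frac{\epsilon^2T}{\Gamma^jN_j}\le\min\Big\{s,\frac{\Gamma^{2j}}{\epsilon^2}\Big\}. \tag{10}
$$
In particular, $j\le H\ln T\le L/10^4$.

If $j\ge1$, minimality forces $\Gamma^jN_j>\Gamma^{j-1}N_{j-1}$, that is, $j(1-\Gamma)/\Gamma<n-1$. Since $\ln(1/\Gamma)\le(1-\Gamma)/\Gamma$, in all cases
$$
\Gamma^j\ge e^{-(n-1)}. \tag{11}
$$

Suppose that a policy has regret at most $R_1:=\Psi L^{-9}$ on all stochastic instances with $s$ lags. Let $P=\binom{n+j-2}{j}\ge N_j/(j+1)$, and choose
$$
M=\min\Big\{P,\Big\lfloor\frac T{L^6}\Big\rfloor\Big\},\quad S=2\Big\lfloor\frac{T}{2L^2M}\Big\rfloor,\quad\Delta=\frac{\epsilon}{\Gamma^jL^5},\quad\eta=\frac1{L^2},\quad Q=\frac{\Gamma^jS}{L}.
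$$
Then $T/(2L^2)\le MS\le T/L^2$ and $S\ge L^4/2$. Conditions (a) and (b) of Lemma 11 follow directly.

Condition (c) reads $L^{-5}\epsilon^2\Gamma^{-j}S\le\min\{s,\Gamma^{2j}/\epsilon^2\}$. If $M=P$, then $S\le T/N_j$, and it follows from (10). Otherwise $S\le2L^4$, so the left side is at most one while the right side is at least one.

For (d), we first check that $e^{-n'}\le\Gamma^j$. This is trivial if $j=0$. If $j\ge1$, then $P\ge n-1$ and $\lfloor T/L^6\rfloor\ge\ln T$. Hence $n'\ge\min\{n-1,\ln T\}$, and (10) and (11) give the claim. It follows that $\eta^{n'}\le e\eta\,\Gamma^j$, and so
$$
\frac{R_1}{M\Delta}+S\eta^{n'}\le\frac{(2+e)\Gamma^jS}{L^2}\le\frac{5Q}L .
$$

Lemma 11 now gives an instance with regret at least $\Gamma\Psi/(2400L^7)\ge\Psi L^{-8}>R_1$, a contradiction. $\square$

**Proof of Corollary 8.** For $q\in(0,1)$, let $A(q):=\max_jq^jN_j$. The numbers $(1-q)^nq^jN_j$ form a negative binomial distribution with variance at most $n/(1-q)^2$. By Chebyshev's inequality, at most $5\sqrt n/(1-q)$ integers carry mass at least $3/4$. Therefore
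$$
\frac{1-q}{7\sqrt n}\,(1-q)^{-n}\le A(q)\le(1-q)^{-n}.
$$
As in (11), the smallest maximizer $j$ satisfies $q^j\ge e^{-n}$.

(i) Take $q=\Gamma^3$. Then $T\ge(4H)^n\ge A(q)\Gamma^{-4j}$, so the third term of (1) is the smallest at this $j$. Hence $\Psi=A(\Gamma^3)^{1/4}T^{3/4}$.

(ii) Take $q=\Gamma$. Then $T\ge s^2(8H)^n\ge s^2A(q)\Gamma^{-2j}$, so the second term is the smallest at this $j$. Hence $\Psi=\sqrt{sA(\Gamma)T}$.

(iii) Suppose that $n\le c'\ln T$. For a small enough constant $\kappa>0$, every $j\le\kappa\ln T$ satisfies $N_j\le(e(1+c'/\kappa))^{\kappa\ln T}\le\sqrt T$. Hence $\Psi\le\max\{T^{7/8},T^{1-\kappa\ln(1/\Gamma)}\}$.

Suppose instead that $n/\ln T\to\infty$. Fix any $\kappa>0$ and take $j=\lceil\kappa\ln T\rceil$. For large $T$, we have $N_j\ge(n/j)^j\ge T$. Hence $\Psi\ge\Gamma^jT\ge\Gamma\,T^{1-\kappa\ln(1/\Gamma)}$, while the regret is always at most $2BT$.

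In all three cases, Theorem 7 concludes the proof. $\square$

**Proof of Theorem 9.** Let $\Delta=L^{-7}\min\{s/R_1,R_1^{-1/3}\}$. We must show that $\max\{R_1,R_s\}\ge T\Delta/L^3$. We may assume that $T\Delta>L^3R_1$, which implies $T\ge L^{10}$.

We apply Lemma 11 with
$$
j=0,\quad M=1,\quad S=2\lfloor T/24\rfloor\ge T/13,\quad\eta=\Delta/\Gamma,\quad Q=LR_1/\Delta.
$$
Here $n'=2$. Condition (a) is immediate, and (b) holds because $Q<T/L^2\le S/L$. Condition (c) holds because $L^7R_1\Delta\le s$ and $L^7R_1\Delta^3\le L^{-14}$. Finally, $S\eta^2\Delta\le L^2T\Delta^3\le T/R_1\le R_1$, which gives (d).

Therefore $R_s\ge\Gamma S\Delta/1200\ge T\Delta/L^3$. $\square$
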